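\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dG}{\delta G}
\newcommand{\nL}[1]{\|#1\|_{\LL}}
\newcommand{\nD}[1]{\|#1\|_{\LL^{-1}}}
\newcommand{\ipL}[2]{(#1,#2)_{\LL}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title[A short proof for PPGD]{A short convergence proof for the perturbed
preconditioned gradient descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Park, Salgado, and Wise showed that perturbed preconditioned gradient descent
(PPGD) converges linearly, up to an error term, for strongly convex objectives
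on a Hilbert space that are Lipschitz smooth only on bounded sets. We derive
their invariant set and their convergence estimate together from one chain of
three inequalities, each an instance of the hypotheses. No dual estimate,
enlargement of the domain, or weighted sum of energies is needed. The resulting
bound holds for every iterate, rather than the best one, and it is attained.
It also corrects the constant in the original error term.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem of interest}

Let $G=E+F$ be a strongly convex objective on a real Hilbert space $\HH$, and
suppose that $\delta F$ can only be evaluated inexactly. To approximate the
minimizer $u$ of $G$, Park, Salgado, and Wise \cite{PSW} use the iteration
\begin{equation}\label{eq:PPGD}
  v_{k+1}=v_k-\beta\LL^{-1}\bigl(\dG(v_k)+\eta_k\bigr),\qquad k\ge0,
\end{equation}
where $\LL$ is a preconditioner and $\eta_k$ is the error in $\delta F(v_k)$.
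Their main result \cite[Thms.~3.3 and 3.5]{PSW} states that the iterates remain
in a ball around $u$, and that the best iterate approaches $u$ linearly, up to
an error term. The difficulty is that $G$ is Lipschitz smooth only on bounded
sets, while \eqref{eq:PPGD} need not decrease $G$. Our purpose is to prove this
result directly from the definitions.

\subsection{Literature}

With a globally Lipschitz gradient the result is classical. The exact gradient
step is a contraction, and the perturbation is handled by the triangle
inequality; see Polyak \cite[Ch.~4]{Polyak}. We use this idea too. Inexact
proximal methods and inexact oracles are treated in \cite{SLB} and \cite{DGN}.
In finite dimensions, perturbed descent methods have also been studied through
input-to-state stability \cite{Sontag,CJSB}.

The usual proof of the contraction property rests on cocoercivity of the
gradient, that is, on the Baillon--Haddad theorem \cite{BH}; see
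\cite[Thms.~2.1.5 and 2.1.12]{Nesterov}. This theorem was extended to open
convex subsets of a Hilbert space by P\'erez-Aros and Vilches \cite{PAV}, and
D.~Wachsmuth and G.~Wachsmuth \cite{WW} gave a short proof of the extension.

The proof in \cite{PSW} has four stages. First, a local cocoercivity estimate
is obtained by passing to a larger ball (Lemma~2.6). Second, this is applied
to a shifted objective to produce a \emph{dual trap} (Lemma~2.7). Third, the
dual trap and two Young inequalities give an invariant set (Theorem~3.3).
Finally, a separate argument in the style of \cite{DGN} bounds a weighted sum
of energy gaps (Theorem~3.5).

The closest precedent for our argument is the proof of
\cite[Thm.~3.1, (ii)$\Rightarrow$(iv)]{WW}, which shows that a convex function
with a quadratic upper bound on an open convex set has a Lipschitz gradient.
There, two nearby points are compared with the help of a third one, placed as
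far from the first as the second is, and distant points are reached by
subdividing a segment. We borrow this choice of a third point. Our
Lemma~\ref{lem:step} can also be deduced by applying that result to
$\frac12\nL{\cdot}^2-\beta G$, so we do not claim it as a new inequality. Our
observation is that the analysis of PPGD needs only distances to the
\emph{center} of a ball. For these the third point is automatically in the
ball, so that localization and subdivision disappear, and what remains replaces
all four stages above.

\subsection{Summarized contributions}

\begin{enumerate}[1.]
\item We prove invariance and convergence in a single induction. The whole
proof consists of Lemma~\ref{lem:step} and Theorem~\ref{thm:main}, and it uses
none of the results just cited.

\item We obtain a sharp bound for every iterate, under the step size condition
$\beta\le1/L_B$, where $L_B$ is the smoothness constant of the invariant ball
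itself. The admissible size of the perturbations is also sharp.

\item We recover the statements of \cite{PSW} under their own hypotheses in
Corollary~\ref{cor:PSW}. Two constants printed there require correction, as
Remark~\ref{rmk:constants} shows by an example.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and treats one exact step.
Section~\ref{sec:PPGD} proves the main theorem and compares it with \cite{PSW}.
Section~\ref{sec:CH} deduces convergence for the stationary Cahn--Hilliard
equations.

\section{Preliminaries}\label{sec:prelim}

A \emph{preconditioner} is a bounded linear map $\LL:\HH\to\HH^*$ for which
$\ipL{v}{w}\coloneqq\pair{\LL v}{w}$ is symmetric and coercive. We denote the
induced norm by $\nL{\cdot}$. Its dual norm is $\nD{\phi}=\nL{\LL^{-1}\phi}$.
Objectives are continuously Fr\'echet differentiable, and $\dG$ is the
derivative of $G$.

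\subsection{Strongly convex, locally Lipschitz smooth functions}

As in \cite{PSW}, we assume that $G$ is \emph{$\mu$--strongly convex}, with
$\mu>0$, and \emph{locally Lipschitz smooth}. This means that each bounded
convex set $B\subset\HH$ has a constant $L_B$ with
\begin{equation}\label{eq:mono}
  \mu\nL{w-v}^2\le\pair{\dG(w)-\dG(v)}{w-v}\le L_B\nL{w-v}^2
  \qquad\forall\,v,w\in B.
\end{equation}
Integration along the segment from $v$ to $w$ gives the equivalent lower and
upper \emph{quadratic traps}: for all $v,w\in B$,
\begin{equation}\label{eq:traps}
  \frac\mu2\nL{w-v}^2\le G(w)-G(v)-\pair{\dG(v)}{w-v}\le\frac{L_B}2\nL{w-v}^2 .
\end{equation}
Such an objective has a unique minimizer $u$, and $\dG(u)=0$. From now on
\begin{equation}\label{eq:ball}
  B\coloneqq\{v\in\HH \mid \nL{v-u}\le R\},\qquad R>0.
\end{equation}
In Lemma~\ref{lem:step} and Theorem~\ref{thm:main}, $\mu$ and $L_B$ may be any
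positive numbers for which \eqref{eq:traps} holds on this one ball. Necessarily
$\mu\le L_B$.

\begin{lem}[one exact step]\label{lem:step}
Let $0<\beta\le1/L_B$ and $\rho\coloneqq1-\mu\beta\in[0,1)$. For $v\in B$, the
point $v^+\coloneqq v-\beta\LL^{-1}\dG(v)$ satisfies
\[
  \nL{v^+-u}\le\rho\nL{v-u}.
\]
\end{lem}

\begin{proof}
Since $u^+=u$, we may assume that $r\coloneqq\nL{v-u}>0$. Let $w$ be any point
with $\nL{w-u}=r$. Then $w\in B$, and three uses of \eqref{eq:traps} give
\begin{equation}\label{eq:chain}
\begin{aligned}
  G(v)+\pair{\dG(v)}{u-v}+\mu r^2
  &\le G(u)+\frac\mu2r^2\\
  &\le G(w)\\
  &\le G(v)+\pair{\dG(v)}{w-v}+\frac1{2\beta}\nL{w-v}^2 .
\end{aligned}
\end{equation}
Compare the two ends, multiply by $\beta$, and insert
$\frac12\nL{w-v}^2=r^2-\ipL{v-u}{w-u}$. The result is
\[
  \ipL{v^+-u}{w-u}=\ipL{v-u}{w-u}-\beta\pair{\dG(v)}{w-u}\le\rho r^2 .
\]
The supremum of the left side over all such $w$ is $r\nL{v^+-u}$.
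\end{proof}

\begin{rmk}[the choice of $w$]
The first and third inequalities of \eqref{eq:chain} also occur in
\cite[(26)]{PSW}, with $v=v_k$ and $w=v_{k+1}$. That choice requires knowing in
advance that $v_{k+1}\in B$, which is what the first three stages of that proof
are for. A point on the sphere through $v$ belongs to $B$ without any argument.
\end{rmk}

\section{Perturbed preconditioned gradient descent}\label{sec:PPGD}

We recall the method and the notion of inexactness from
\cite[Defs.~3.1 and 3.2]{PSW}. The approximations need not be linear.

\begin{defn}[PPGD]
Let $\Theta$ be a directed set and, for $\theta\in\Theta$, let
$A(\,\cdot\,;\theta):\HH\to\HH^*$ be an approximation of $\delta F$. The
\emph{PPGD method} with initial guess $v_0$, step size $\beta$, and parameters
$\theta_k\in\Theta$ is the iteration \eqref{eq:PPGD} with
\[
  \eta_k\coloneqq A(v_k;\theta_k)-\delta F(v_k).
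\]
The \emph{perturbations uniformly vanish} if the net $A(\,\cdot\,;\theta)$
converges to $\delta F$, in the norm $\nD{\cdot}$, uniformly on bounded sets.
\end{defn}

We write $d_k\coloneqq\nL{v_k-u}$, and $\rho^0\coloneqq1$ even if $\rho=0$.

\begin{thm}[invariant set and convergence of PPGD]\label{thm:main}
Let $B$ be the ball \eqref{eq:ball} with $R\ge d_0$, and let
\[
  0<\beta\le1/L_B,\qquad \rho\coloneqq1-\mu\beta,\qquad 0\le\epsilon\le\mu R .
\]
Assume that $\nD{\eta_k}\le\epsilon$ whenever $v_k\in B$. Then, for all
$k\ge0$, we have $v_k\in B$ and
\begin{equation}\label{eq:main}
  d_k\le\rho^kd_0+(1-\rho^k)\frac\epsilon\mu .
\end{equation}
\end{thm}

\begin{proof}
The right side of \eqref{eq:main} is a convex combination of two numbers not
exceeding $R$, so \eqref{eq:main} implies $v_k\in B$. The estimate is trivial
for $k=0$. If it holds for $k$, then Lemma~\ref{lem:step} applies to $v_k$, and
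\[
  d_{k+1}\le\nL{v_k^+-u}+\beta\nD{\eta_k}
  \le\rho d_k+(1-\rho)\frac\epsilon\mu
  \le\rho^{k+1}d_0+(1-\rho^{k+1})\frac\epsilon\mu . \qedhere
\]
\end{proof}

If the perturbations uniformly vanish and $\epsilon>0$, the assumption on
$\eta_k$ holds as soon as every $\theta_k$ lies beyond a fixed element of
$\Theta$, which depends only on $B$ and $\epsilon$. This completes the
convergence analysis. The rest of the section compares it with \cite{PSW}.

\begin{rmk}[sharpness]\label{rmk:sharp}
Take $\HH=\RR$, $\LL=1$, $E(v)=\frac\mu2(v-1)^2$, $F=0$, and $v_0=2$, so that
$u=d_0=1$. Let $A(v;\theta)=\theta v$, with $\Theta=\RR$ directed by decreasing
$|\theta|$. For $0<\beta\le1/\mu$ and $\theta_k=-\epsilon/v_k$ we get
$\eta_k=-\epsilon$ and
\[
  v_k-1=\rho^k+(1-\rho^k)\epsilon/\mu .
\]
Thus \eqref{eq:main} is an equality for every $k$. If $\epsilon>\mu R$, the
iterates leave $B$.
\end{rmk}

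In \cite{PSW} the thresholds for $\beta$ and $\eta_k$ are expressed through
constants $C_{B1},C_{B2}>0$ such that, for all $v,w\in B$,
\begin{equation}\label{eq:dual}
  \pair{\dG(w)-\dG(v)}{w-v}\ge C_{B1}\nL{w-v}^2+C_{B2}\nD{\dG(w)-\dG(v)}^2 .
\end{equation}
Here $R=d_0$, and we leave aside the trivial case $v_0=u$.
Theorem~\ref{thm:main} does not need such constants, but it covers every
possible choice of them.

\begin{cor}[the original hypotheses]\label{cor:PSW}
Let $R=d_0$, let $C_{B1},C_{B2}>0$ satisfy \eqref{eq:dual}, and let
$0<\beta\le\min\{C_{B2},C_{B1}^{-1}\}$. Assume that $\nD{\eta_k}\le\epsilon$
for all $k$, where
\[
  \epsilon^2\le\epsilon_0\coloneqq
  \Bigl(\frac1{C_{B1}}+\frac{5C_{B2}}4\Bigr)^{-1}d_0^2\,C_{B1}.
\]
Then $\rho\coloneqq1-\mu\beta\in[0,1)$ and, for all $k\ge0$, we have $v_k\in B$
and
\begin{equation}\label{eq:squared}
  d_k^2\le\rho^kd_0^2
  +\min\Bigl\{\frac{\epsilon d_0}\mu,\frac{\epsilon^2}{\mu^2}\Bigr\}.
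\end{equation}
In particular, the best iterate satisfies
\begin{equation}\label{eq:best}
  \min_{0\le i\le k}d_i^2\le\frac{d_0^2}{\mu\beta}\rho^k+\frac{\epsilon d_0}\mu .
\end{equation}
\end{cor}

\begin{proof}
The left side of \eqref{eq:dual} is at most $\nD{\dG(w)-\dG(v)}\nL{w-v}$, so
$C_{B2}\nD{\dG(w)-\dG(v)}\le\nL{w-v}$. Hence \eqref{eq:mono}, and with it
\eqref{eq:traps}, holds on $B$ with upper constant $1/C_{B2}$ and lower
constant $m\coloneqq\max\{\mu,C_{B1}\}$. Moreover,
$\epsilon\le C_{B1}d_0\le md_0$. We may therefore apply Theorem~\ref{thm:main}
with $m$ in place of $\mu$. It gives $v_k\in B$ and, by convexity of the
square,
\[
  d_k^2\le(1-m\beta)^kd_0^2+(\epsilon/m)^2 .
\]
Now use $0\le1-m\beta\le\rho$ and $\epsilon/m\le\min\{d_0,\epsilon/\mu\}$ to
obtain \eqref{eq:squared}, and $\mu\beta\le1$ to obtain \eqref{eq:best}.
\end{proof}

\begin{rmk}[two constants in the original statements]\label{rmk:constants}
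Corollary~\ref{cor:PSW} contains Theorems~3.3 and 3.5 of \cite{PSW}, after two
corrections. To see that both are necessary, we use Remark~\ref{rmk:sharp} with
$\mu=1/10$ and $\beta=1$.
\begin{enumerate}[1.]
\item In \cite[Lem.~2.7]{PSW}, $C_{B2}=1/(\mu+\hat L_B)$, where $1/\hat L_B$ is
a cocoercivity constant for the derivative of $G-\frac\mu4\nL{\cdot}^2$. The
computation there gives
\[
  C_{B1}=\frac{\mu^2+2\mu\hat L_B}{4\mu+4\hat L_B}<\frac\mu2,
\]
but the numerator is printed as $\mu^2+2\hat L_B$. In the example
$\hat L_B=\mu/2$, and the printed value is $11/60>\mu$. It violates
\eqref{eq:dual}, and it gives $\epsilon_0=121/9100>(\mu d_0)^2$, so that $B$ is
not invariant. With the correct formula one always has
$\sqrt{\epsilon_0}<\mu d_0/2$, whereas Theorem~\ref{thm:main} admits
perturbations of size $\mu d_0$.

\item The error term in \cite[(23)]{PSW} is printed as $\epsilon d_0$, where,
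according to the proof, $\epsilon$ bounds $\nD{\eta_k}$. The last display of
that proof yields $2\epsilon d_0/\mu$, which is twice the term in
\eqref{eq:best}. The factor $1/\mu$ cannot be omitted. In the example,
$C_{B1}=1/30$, $C_{B2}=20/3$, and $\epsilon_0=1/1150$, so $\epsilon=1/40$ is
admissible. Yet $d_k^2\ge1/16>\epsilon d_0$ for every $k$. By
\eqref{eq:squared}, the estimate does hold exactly as printed if $\mu\ge1$ or
$\epsilon\le\mu^2d_0$.
\end{enumerate}
\end{rmk}

\begin{rmk}[the dual trap]
The existence of constants satisfying \eqref{eq:dual} is itself a consequence
of Lemma~\ref{lem:step}. Let $L'$ be a smoothness constant for the ball of
radius $3R$ around $u$. Given $v,w\in B$, apply the lemma, with $\beta=1/L'$,
to $G-\pair{\dG(w)}{\cdot\,}$ on the ball of radius $2R$ around its minimizer
$w$. This gives
\[
  \nL{v-w-\beta\LL^{-1}(\dG(v)-\dG(w))}^2\le(1-\mu\beta)\nL{v-w}^2 .
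\]
Expanding the square yields \eqref{eq:dual} with $C_{B1}=\mu/2$ and
$C_{B2}=1/(2L')$.
\end{rmk}

\section{Application: The stationary Cahn--Hilliard equations}\label{sec:CH}

The application in \cite[Sec.~4]{PSW} asserts that \emph{all} sufficiently late
iterates are close to $u$. Since \eqref{eq:main} controls every iterate, it
gives this directly.

\subsection{Notation and settings}

Let $\Omega=(0,\ell)^d$ with $d\in\{2,3\}$, and let $\HH$ consist of the
periodic $H^1(\Omega)$ functions of mean zero. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $C_P$ for the
Poincar\'e constant of $\HH$. The mobility $M$ is measurable, with
$0<M_1\le M\le M_2$. For $\phi\in\HH$, define $K\phi\in\HH$ by
$(M\nabla K\phi,\nabla\psi)=(\phi,\psi)$ for all $\psi\in\HH$. Then $K$ is
bounded on $\HH$, and
\[
  0\le(K\phi,\phi)\le M_1^{-1}C_P^4\|\nabla\phi\|^2 .
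\]
Given $f\in L^2(\Omega)$ and $u_\star\in\HH$, the energy is $G=E+F$ with
\[
  E(v)=\tfrac14\|v\|_{L^4}^4+\tfrac12\|\nabla v\|^2-(f,v),\qquad
  F(v)=\tfrac12\bigl(K(v-u_\star),v-u_\star\bigr).
\]
The preconditioner is $\LL=\lambda(-\Delta)^{-1}+\gamma-\Delta$, with
$\lambda>0$ and $\gamma\ge0$. It satisfies
\[
  \mu\nL{v}^2\le\|\nabla v\|^2\le\nL{v}^2,\qquad
  \mu\coloneqq(1+\gamma C_P^2+\lambda C_P^4)^{-1}.
\]
The derivative $\delta F(v)=(K(v-u_\star),\cdot\,)$ is approximated by
$A(v;N)\coloneqq(\zeta_N,\cdot\,)$, where $N\in\Theta\coloneqq\NN$ and
\begin{equation}\label{eq:inner}
  \zeta_0=v,\qquad
  \zeta_{n+1}=\zeta_n+M_2^{-1}(-\Delta)^{-1}
  \bigl(v-u_\star+\nabla\cdot(M\nabla\zeta_n)\bigr).
\end{equation}

\subsection{PPGD for the stationary Cahn--Hilliard equations}

\begin{thm}[convergence of PPGD]
For each $v_0\in\HH$ there is $\beta_0>0$ with the following property. Given
$\beta\in(0,\beta_0]$ and $\tau>0$, there are $\hat N,\hat K\in\NN$ such that,
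if every step uses at least $\hat N$ inner iterations, then $\nL{v_k-u}<\tau$
for all $k\ge\hat K$.
\end{thm}

\begin{proof}
With $e\coloneqq w-v$,
\[
  \pair{\dG(w)-\dG(v)}{e}
  =\|\nabla e\|^2+(Ke,e)+\int_\Omega(v^2+vw+w^2)\,e^2 .
\]
The integral lies between $0$ and
$\frac32(\|v\|_{L^4}^2+\|w\|_{L^4}^2)\|e\|_{L^4}^2$. Since $\HH$ embeds in
$L^4(\Omega)$, \eqref{eq:mono} holds on every bounded convex set.

The iteration \eqref{eq:inner} consists of exact steps, with preconditioner
$-\Delta$, for the objective
$\zeta\mapsto\frac12(M\nabla\zeta,\nabla\zeta)-(v-u_\star,\zeta)$. Its
minimizer is $K(v-u_\star)$, and its constants in \eqref{eq:traps} are $M_1$
and $M_2$ on every ball. Lemma~\ref{lem:step} and the Poincar\'e inequality
give
\[
  \nD{A(v;N)-\delta F(v)}\le
  C_P^2\Bigl(1-\frac{M_1}{M_2}\Bigr)^N\|\nabla(v-K(v-u_\star))\| ,
\]
so the perturbations uniformly vanish.

Take $R=d_0+1$, $\beta_0=1/L_B$, and $\epsilon=\mu\min\{R,\tau/2\}$. Choose
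$\hat N$ so that the last bound is at most $\epsilon$ for $v\in B$ and
$N\ge\hat N$, and $\hat K$ so that $\rho^{\hat K}d_0<\tau/2$. The claim now
follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Testing the quadratic traps on the sphere through the current iterate shows
that an exact step reduces the distance to the minimizer by the factor
$1-\mu\beta$. Only values of $G$ in the ball bounded by that sphere enter. The
classical perturbation argument therefore applies unchanged to locally
Lipschitz smooth objectives, and it gives the invariant set and a sharp error
bound for PPGD at the same time.

\end{document}
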